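# Semidefinite Augmentation of a Hessian Along an Arbitrary Matrix Pencil

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be an $n\times n$ Hermitian matrix, and let $A$ and $E$ be $m\times n$ matrices. We give necessary and sufficient conditions for the existence of a Hermitian matrix $P$, of unrestricted sign, such that $H+A^*PA-E^*PE$ is positive semidefinite. No rank, regularity, or controllability assumption is made on the pencil $A-zE$. There are two conditions. The smallest eigenvalue of the augmented Hessian $H+\rho(A-zE)^*(A-zE)$ must be at least $-c/\rho$ for large $\rho$, uniformly on the unit circle, and $n-1$ equalities between null spaces must hold. The case $E=0$ is the theorem of Anstreicher and Wright on semidefinite reduced Hessians. The nonstrict projection lemma and the Kalman–Yakubovich–Popov lemma are also special cases. Examples show that $1/\rho$ cannot be replaced by $\rho^{-\alpha}$ for any $\alpha<1$, and that the last null-space equality cannot be omitted.

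**Key words.** augmented Hessian, reduced Hessian, matrix pencil, Finsler's lemma, projection lemma, Kalman–Yakubovich–Popov lemma

**AMS subject classifications.** 15A22, 15A39, 90C22, 93B05

## 1. Introduction

A quadratic form that is nonnegative on a constraint set can often be made nonnegative everywhere by adding a term that vanishes on that set. For linear constraints and strict positivity, Finsler [8] showed that a quadratic penalty always suffices. The semidefinite case needs an extra condition, which was found by Anstreicher and Wright [3, Theorem 4.2].

**Theorem 1.1.** *Let $H$ be real symmetric, let $A$ be real, and let the columns of $Z$ be a basis for the null space of $A$. Suppose that $Z^THZ$ is positive semidefinite. Then $H+\rho A^TA$ is positive semidefinite for all large $\rho$ if and only if $Z^THZ$ and $Z^TH^2Z$ have the same null space.*

Every symmetric $P$ satisfies $P\preceq\rho I$ for large $\rho$. Theorem 1.1 therefore decides whether $H+A^TPA\succeq0$ has a solution $P$. In this paper we decide the same question for
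$$
H+A^*PA-E^*PE\succeq0, \tag{1.1}
$$
where $E$ is a second, arbitrary matrix of the same size as $A$. This is the natural augmentation for linked constraints $Ax_j=Ex_{j-1}$, because the added terms telescope when summed over $j$.

The role of the reduced Hessian is now played by the restrictions of $H$ to the null spaces of $A-zE$, $|z|=1$. Their semidefiniteness is necessary for (1.1) but not sufficient. Our main result, Theorem 4.5, shows that there are exactly two further obstructions.

The first extends the one in Theorem 1.1, and is detected by comparing null spaces of finitely many block matrices. The second cannot occur when $E=0$. It arises when the negative part of the smallest eigenvalue of
$$
H+\rho(A-zE)^*(A-zE)
$$
fails to be $O(1/\rho)$ uniformly on the unit circle.

The pencil may be rectangular or rank deficient, and it may have Jordan blocks of any size anywhere, including on the circle. We impose no sign condition on $P$.

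## 2. Related work and applications

Theorem 1.1 has been extended in several directions. The closest to ours is the nonstrict projection lemma of Meijer et al. [11], which characterizes solvability of $H+U_1^*XU_2+U_2^*X^*U_1\succeq0$. It corresponds to one particular family of pencils, and we recover it in section 4.3. Wang and Xia [22] prove that, for a single matrix $A$, the smallest eigenvalue of the augmented Hessian converges at the rate $O(1/\rho)$, and they compute the leading coefficient. For pencils this rate is no longer automatic, and it becomes part of the criterion. Extensions to an indefinite constraint form [12] and to copositive matrices [5] go in other directions and are not contained in our theorem.

In systems theory, (1.1) is the Kalman–Yakubovich–Popov (KYP) inequality. The usual frequency-domain test is exact for the strict inequality, and for the nonstrict inequality when the system is controllable [14]. For differential-algebraic systems, see [15].

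Much work has gone into removing controllability. Ferrante [7] and Pal and Belur [13] obtain solvability results under spectral hypotheses. Hughes [10] characterizes passivity, where $P$ has a prescribed sign, without controllability or observability; our null-space condition is akin to a condition on polynomial vectors in that work. Scherer studies the nonstrict Riccati inequality with uncontrollable modes on the imaginary axis [17], and gives a complete algebraic test for the nonstrict Lyapunov inequality [18]. We know of no earlier frequency-domain criterion that covers all triples $(H,A,E)$, nor of one based on the rate $1/\rho$.

In optimization, telescoping terms are used to convexify the quadratic programs of optimal control without destroying their sparsity. A procedure for positive definite reduced Hessians is given in [21]. Section 5 interprets our theorem as the semidefinite, time-invariant counterpart.

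Several ideas in the proofs have antecedents. Lemma 3.1 is a known type of Cassels–Pfister theorem [6, 19]. Producing a bounded multiplier by factoring in an auxiliary variable is in the spirit of Ando's theorem on the numerical radius [2]. Lemma 4.4 is related to the principle that storage functions are state functions [20]. The deflation in section 4.2 is modeled on Kronecker's reduction [9].

## 3. Notation and background

Matrices are complex unless stated otherwise. If $H$, $A$, and $E$ are real and $P$ solves (1.1), then so does the real part of $P$. All results therefore apply to real data with $P$ real symmetric.

We write $\mathcal N(K)$ for the null space of $K$, $K^\dagger$ for its pseudoinverse, and $\mathbb T$ for the unit circle. Norms are Euclidean or spectral. Throughout,
$$
R(z)=A-zE,\qquad L(P)=A^*PA-E^*PE .
$$
For a rational matrix $F$, put $F^\sharp(z)=F(1/\bar z)^*$, so that $F^\sharp=F^*$ on $\mathbb T$. A *Laurent polynomial* is a polynomial in $z$ and $z^{-1}$.

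A point $z_0\in\mathbb C$ is an *eigenvalue* of the pencil if $\operatorname{rank}R(z_0)<\max_z\operatorname{rank}R(z)$. It is *defective* if it is a multiple zero of an invariant polynomial of $R$. The pencil is *controllable* if $E$ and all $R(z)$, $z\in\mathbb C$, have rank $m$.

We use the following standard facts.

**Result 1** (Smith form [9, Chapter VI]). A polynomial matrix equals $S_1(z)D(z)S_2(z)$, where $S_1$ and $S_2$ are polynomial matrices with polynomial inverses, and the only nonzero entries of $D$ are the invariant polynomials on its diagonal. In particular, a polynomial matrix with full column rank at every $z\in\mathbb C$ has a polynomial left inverse.

**Result 2** (Kronecker form [9, Chapter XII]). There are constant nonsingular $S_1,S_2$ such that $S_1R(z)S_2$ is block diagonal. Each block either has full row rank for all but finitely many $z$, or is a $(k+1)\times k$ block $\binom{I_k}{0}-z\binom{0}{I_k}$ with $k\ge0$.

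**Result 3** [1]. If $\begin{pmatrix}\Phi&B^*\\B&C\end{pmatrix}\succeq0$, then $B=K\Phi$ and $C\succeq K\Phi K^*$ for $K=B\Phi^\dagger$.

**Result 4** (Fejér–Riesz theorem [16]). A matrix Laurent polynomial that is positive semidefinite on $\mathbb T$ equals $F^\sharp F$ for some matrix polynomial $F$.

**Result 5** [4]. A real rational function that is nonnegative wherever it is defined is a sum of squares of real rational functions.

We also need a factorization in two variables, whose proof we include. Let $\mathbb K=\mathbb C(z)$, and extend $\sharp$ to $\mathbb K(t)$ by $t^\sharp=t$. Evaluation on $\mathbb T$ shows that
$$
v^\sharp v\ne0\quad\text{for every nonzero vector } v \text{ over } \mathbb K. \tag{3.1}
$$

**Lemma 3.1.** *Let $M(z,t)$ be a square matrix polynomial in $z$, $z^{-1}$, and $t$ that is positive semidefinite for $z\in\mathbb T$ and $t\in\mathbb R$. Then $M=F^\sharp F$ for a possibly rectangular matrix $F$ over $\mathbb K[t]$.*

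*Proof.* Put $s=i(1-z)/(1+z)$, which maps $\mathbb T\setminus\{-1\}$ onto $\mathbb R$. Then $\mathbb K(t)=\mathbb C(s,t)$, and $\sharp$ acts on scalars by conjugating coefficients. Diagonalize $M$ by a congruence over this field. The diagonal entries are nonnegative elements of $\mathbb R(s,t)$. By Result 5, $M=G^\sharp G$ for a matrix $G$ over $\mathbb K(t)$, with $N$ rows, say.

It remains to remove $t$ from the denominators. Write $\mathcal O=\mathbb K[t]$. A *lattice* is a finitely generated $\mathcal O$-submodule that spans $\mathbb K(t)^N$; it is free because $\mathcal O$ is a principal ideal domain. Its dual is
$$
\Lambda^\vee=\{v: u^\sharp v\in\mathcal O\text{ for all }u\in\Lambda\}.
$$
Duality is an involution that interchanges sums and intersections.

Choose a common denominator $\delta=\delta^\sharp\in\mathcal O$ of $G$. Let $\Lambda$ be generated by $\delta\mathcal O^N$ and the columns of $G$. Then $\Lambda\subseteq\Lambda^\vee$. The lattice $\Gamma=\Lambda+(\Lambda^\vee\cap\mathcal O^N)$ satisfies
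$$
\Gamma^\vee=\Lambda^\vee\cap(\Lambda+\mathcal O^N)=\Lambda+(\Lambda^\vee\cap\mathcal O^N)=\Gamma .
$$
Thus, if the columns $c_j$ of $C$ are a basis of $\Gamma$, then $C^\sharp C$ is an invertible matrix over $\mathcal O$. In particular $\deg\det C=0$. Here the degree of a rational function of $t$ is that of its numerator minus that of its denominator.

Let $\nu_j$ be the largest degree of an entry of $c_j$, so that $\sum\nu_j\ge0$. Choose the basis to minimize this sum. The matrix $C_\infty$ of leading coefficients of the columns is then nonsingular over $\mathbb K$. Otherwise, a linear relation among its columns would allow us to lower the largest $\nu_j$ involved in the relation. It follows that $\sum\nu_j=\deg\det C=0$.

By (3.1), the polynomial $c_j^\sharp c_j$ has degree $2\nu_j$, so $\nu_j\ge0$. Hence all $\nu_j$ vanish. The polynomial matrix $C^\sharp C$ is therefore independent of $t$, and equals $C_\infty^\sharp C_\infty$. Finally, $G=CG'$ with $G'$ over $\mathcal O$, and we take $F=C_\infty G'$. ∎

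## 4. A general characterization

Since $x^*L(P)x=0$ when $R(z)x=0$ and $z\in\mathbb T$, a necessary condition for (1.1) is
$$
x^*Hx\ge0\quad\text{whenever } R(z)x=0 \text{ for some } z\in\mathbb T. \tag{S}
$$
One might try to complete (S) by imposing the null-space condition of Theorem 1.1 on $H$ and $R(z)$ at each $z\in\mathbb T$. The resulting test is neither necessary nor sufficient.

It is not necessary. For $H=\operatorname{diag}(1,-1)$, $A=(1\ \ 0)$, and $E=(0\ \ 1)$, the value $P=-1$ solves (1.1). Yet $R(-1)=(1\ \ 1)$ gives the counterexample of [3, (4.1)].

It is not sufficient either. Take
$$
H=\begin{pmatrix}0&0&0\\0&-1&0\\0&0&0\end{pmatrix},\qquad
A=\begin{pmatrix}1&1&0\\0&1&1\\0&0&1\end{pmatrix},\qquad E=I. \tag{4.1}
$$
Here $R(z)$ is singular only at $z=1$, where $H$ annihilates its null space. For real symmetric $P$, the matrix $M=H+L(P)$ has first row $(0,\ P_{11},\ P_{12})$, and $M_{22}=-1+P_{11}+2P_{12}$. If $M\succeq0$, its first row vanishes, and then $M_{22}=-1$. So (1.1) has no solution.

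### 4.1. Preliminaries

The first correct condition concerns
$$
\mu(\rho)=\min_{z\in\mathbb T}\lambda_{\min}\bigl(H+\rho R(z)^*R(z)\bigr).
$$

**Lemma 4.1.** *The following statements are equivalent, and they imply* (S).

(a) *There is $c\ge0$ such that $\mu(\rho)\ge-c/\rho$ for all large $\rho$.*

(b) *There is $\gamma>0$ such that $H+\gamma\bigl(\tau R(z)^*R(z)+\tau^{-1}I\bigr)\succeq0$ for all $\tau>0$ and $z\in\mathbb T$.*

(c) *There is $\gamma>0$ such that*
$$
x^*Hx+2\gamma\|x\|\,\|R(z)x\|\ge0\quad\text{for all }x\in\mathbb C^n,\ z\in\mathbb T. \tag{4.2}
$$

*Proof.* For $0<\rho\le\rho_0$ we have $\mu(\rho)\ge-\rho_0\|H\|/\rho$. After enlarging $c$, statement (a) therefore holds for all $\rho>0$. The substitution $c=\gamma^2$, $\rho=\gamma\tau$ shows that this is the same as (b). Taking the infimum over $\tau$ of the quadratic form in (b) gives the equivalence with (c). Clearly (c) implies (S). ∎

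The second condition concerns finite sequences. A *trajectory of horizon $d$* is a sequence $x_0,\dots,x_d\in\mathbb C^n$ that satisfies the linking constraints
$$
Ax_j=Ex_{j-1},\qquad 1\le j\le d, \tag{4.3}
$$
and the end constraints
$$
Ax_0=0,\qquad Ex_d=0. \tag{4.4}
$$
Equivalently, $x(z)=\sum x_jz^j$ satisfies $R(z)x(z)=0$ identically. The *cost* of the trajectory is $\sum x_j^*Hx_j$, which is the mean of $x(z)^*Hx(z)$ over $\mathbb T$. A trajectory is *null* if its cost is zero. Under (S), all costs are nonnegative, and a trajectory is null exactly when $x(z)^*Hx(z)=0$ on $\mathbb T$.

Let $H_d=\operatorname{diag}(H,\dots,H)$, with $d+1$ blocks. Let $Y_d$ be a basis matrix for the solutions of (4.3), and $Z_d$ one for the solutions of both (4.3) and (4.4). The second condition is
$$
\mathcal N(Z_d^*H_dZ_d)=\mathcal N(Y_d^*H_dZ_d). \tag{N$_d$}
$$
It holds trivially if $Z_d$ is empty. For $d=0$ we may take $Y_0=I$, and the right-hand side is $\mathcal N(Z_0^*H^2Z_0)$.

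The inclusion $\supseteq$ in (N$_d$) always holds. Also, $Y_d^*v=0$ exactly when $v$ lies in the range of the adjoint of the constraint matrix of (4.3). Under (S), condition (N$_d$) therefore says that every null trajectory of horizon $d$ *has multipliers*. By this we mean vectors $y_0,\dots,y_{d-1}$ such that
$$
Hx_j=E^*y_j-A^*y_{j-1}\quad(0\le j\le d),\qquad y_{-1}=y_d=0. \tag{4.5}
$$
In polynomial form, $Hx(z)=(E^*-zA^*)y(z)$ with $\deg y\le d-1$.

**Lemma 4.2.** *Assume* (S).

(a) *If the pencil is controllable, every null trajectory has multipliers.*

(b) *Let $x$ be a nonzero null trajectory of least horizon $d$, and put*
$$
W=\operatorname{span}\{x_0,\dots,x_d\},\qquad V=\operatorname{span}\{Ex_0,\dots,Ex_{d-1}\}.
$$
*Then $\dim W=d+1$, $\dim V=d$, and $AW=EW=R(z)W=V$ for all $z\in\mathbb C$. If $x$ has multipliers, or if $d=n-1$, there is a Hermitian $P$ with $(H+L(P))W=0$.*

*Proof.* (a) For $z\in\mathbb T$, the form of $H$ is nonnegative on $\mathcal N(R(z))$ and vanishes at $x(z)$. Hence $Hx(z)$ is orthogonal to that null space, and so lies in the range of $E^*-zA^*=-zR(z)^*$.

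By controllability, $E^*-zA^*$ has full column rank for every $z\in\mathbb C$. Applying a polynomial left inverse to $Hx(z)$ gives a polynomial $y$ with $Hx=(E^*-zA^*)y$ on $\mathbb T$, and hence identically. Since $A^*$ is injective, $\deg y\le d-1$.

(b) The constraints give $AW=EW=V$. If $\eta\in V$ is orthogonal to $R(z)W$, then $\eta^*Ex_{j-1}=z\,\eta^*Ex_j$ for $1\le j\le d$. Since $Ex_d=0$, we get $\eta=0$. Thus $R(z)W=V$, and the restricted pencil from $W$ to $V$ is controllable.

Apply (a) to this pencil and the compression of $H$ to $W$. We obtain $y_j\in V$ such that
$$
x_i^*Hx_j=Q_{ij}-Q_{i-1,j-1}\quad(0\le i,j\le d),\qquad Q_{ij}=(Ex_i)^*y_j, \tag{4.6}
$$
where $Q_{ij}=0$ if an index is $-1$ or $d$. Put $B=(Ex_0,\dots,Ex_{d-1})$ and $D=(y_0,\dots,y_{d-1})$. Induction on the indices in (4.6) shows that $Q=B^*D$ is Hermitian. In particular $\mathcal N(B)\subseteq\mathcal N(Q)$, so $P_0=(B^\dagger)^*QB^\dagger$ satisfies $B^*P_0B=Q$.

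By (4.6), the form of $H+L(P_0)$ vanishes on $W$. Consequently every trajectory with entries in $W$ is null.

The restricted pencil has rank at most $\dim V$ and has the polynomial null vector $x(z)$. By Cramer's rule it has a nonzero polynomial null vector of degree at most $\dim V$. Minimality of $d$ now gives $\dim V=d$, so $B$ has independent columns. Minimality also gives $x_d\ne0$. Applying $E$ to a linear relation among the $x_j$ then shows that they are independent.

If $d=n-1$, then $W=\mathbb C^n$, and we take $P=P_0$. If $x$ has multipliers, use them as the columns of $D$. Equation (4.6) still holds, so $Q=B^*D$ is again Hermitian. The Hermitian matrix
$$
P=DB^\dagger+(B^\dagger)^*D^*-(B^\dagger)^*QB^\dagger
$$
satisfies $PB=D$. By (4.5), $(H+L(P))x_j=0$ for all $j$. ∎

The next two lemmas treat the case in which there is no nonzero null trajectory. The first converts (4.2) into a multiplier that depends on $z$.

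**Lemma 4.3.** *Suppose that $A$ has full row rank, that* (4.2) *holds, and that there is no nonzero null trajectory. Then there is an $m\times n$ Laurent polynomial $X$ such that*
$$
H+R^\sharp X+X^\sharp R\succeq0\quad\text{on }\mathbb T. \tag{4.7}
$$

*Proof.* We first find a rational $X$ without poles on $\mathbb T$. By Lemma 4.1(b) with $\tau=t^2$,
$$
M(z,t)=\gamma I+t^2H+\gamma t^4R^\sharp R
$$
is positive semidefinite on $\mathbb T\times\mathbb R$. Write $M=F^\sharp F$ as in Lemma 3.1. By (3.1), $F$ has degree at most two in $t$, say $F=F_0+tF_1+t^2F_2$. Comparing coefficients gives
$$
F_0^\sharp F_0=\gamma I,\qquad F_2^\sharp F_2=\gamma R^\sharp R,\qquad
H=F_1^\sharp F_1+F_0^\sharp F_2+F_2^\sharp F_0 .
$$
Put $G=F_2R^\sharp(RR^\sharp)^{-1}$. At all but finitely many points of $\mathbb T$, the middle identity gives $\mathcal N(F_2)=\mathcal N(R)$, and hence $F_2=GR$ and $G^*G=\gamma I$. With $X=-G^\sharp F_0$ we obtain
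$$
H+R^\sharp X+X^\sharp R=F_1^\sharp F_1 .
$$
Moreover $\|X\|\le\gamma$ at those points. So $X$ has no pole on $\mathbb T$, and (4.7) holds by continuity.

Now replace $X$ by $X+R/2$. The left-hand side $\Psi$ of (4.7) then satisfies $\Psi\succeq R^*R$ on $\mathbb T$. If $\det\Psi$ were identically zero, there would be a nonzero polynomial $x$ with $\Psi x=0$. It would satisfy $Rx=0$ and $x^*Hx=0$ on $\mathbb T$, contrary to the hypothesis.

Let $\delta$ be the monic polynomial whose zeros are those of $\det\Psi$ on $\mathbb T$, with multiplicity. Since $\Psi$ is bounded on $\mathbb T$, there is $\beta>0$ such that
$$
\Psi(z)\succeq\beta|\delta(z)|I\quad\text{on }\mathbb T. \tag{4.8}
$$
Let $q$ be a common denominator of $X$ without zeros on $\mathbb T$. It is coprime to $\delta$, so $aq+b\delta=1$ for some polynomials $a$ and $b$. Thus $X=a(qX)+\delta\,(bX)$, and the first term is a polynomial.

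Approximate the continuous function $bX$ on $\mathbb T$, within $\varepsilon$, by a Laurent polynomial. This gives a Laurent polynomial $X'$ with $\|X'-X\|\le\varepsilon|\delta|$ on $\mathbb T$. By (4.8), $X'$ satisfies (4.7) when $\varepsilon$ is small. ∎

The second lemma removes the dependence on $z$.

**Lemma 4.4.** *Suppose that $A$ and $E$ have full row rank and that* (4.7) *holds for a Laurent polynomial $X$. Then* (1.1) *has a Hermitian solution.*

*Proof.* Let $\mathcal I$ be the real vector space of all matrices $R^\sharp X+X^\sharp R$ with $X$ a Laurent polynomial. By Result 4, there is $F=\sum_{j=0}^NF_jz^j$ such that
$$
\Xi:=F^\sharp F-H\in\mathcal I .
$$
We first show that $N$ can be lowered if $N\ge1$.

Let $u_0\in\mathcal N(A)$ and $v_0\in\mathcal N(E)$. By the rank assumptions we can solve $Au_j=Eu_{j-1}$ and $Ev_j=Av_{j-1}$ recursively for $j\ge1$. The formal series $u=\sum u_jz^j$ and $v=\sum v_jz^{-j}$ satisfy $Ru=0$ and $Rv=0$. Hence $u^\sharp\Xi v=0$ as a formal Laurent series in $z^{-1}$. Its coefficient of $z^N$ is $u_0^*F_0^*F_Nv_0$. The spaces $F_0\mathcal N(A)$ and $F_N\mathcal N(E)$ are therefore orthogonal.

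Let $\Pi$ be the orthogonal projector onto $F_0\mathcal N(A)$. Then $\Pi F_N=G_1E$ and $(I-\Pi)F_0=G_2A$ for constant matrices $G_1$ and $G_2$. Consequently
$$
F'=\begin{pmatrix}\Pi F+z^{N-1}G_1R\\ z^{-1}\bigl((I-\Pi)F-G_2R\bigr)\end{pmatrix}
$$
is a polynomial of degree at most $N-1$. Adding a Laurent polynomial multiple $GR$ to a factor $K$ changes $K^\sharp K$ by an element of $\mathcal I$, namely the one with $X=G^\sharp(K+GR/2)$. So $F'^\sharp F'-H\in\mathcal I$. Repeating this step, we may assume that $F$, and hence $\Xi$, is constant.

We now show that $\Xi=L(P)$ for some $P$. By linear duality, it suffices to prove that $\operatorname{tr}(\Xi S_0)=0$ for every $n\times n$ matrix $S_0$ with $AS_0A^*=ES_0E^*$.

Given $S_j$ with $AS_jA^*=ES_jE^*$, define
$$
S_{j+1}=A^\dagger ES_j+(I-A^\dagger A)S_jA^*(E^\dagger)^* .
$$
Since $AA^\dagger=EE^\dagger=I$, we have
$$
AS_{j+1}=ES_j,\qquad S_{j+1}E^*=S_jA^* . \tag{4.9}
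$$
Also $AS_{j+1}A^*=ES_jA^*=ES_{j+1}E^*$, so the construction can be continued. Interchanging $A$ and $E$ continues it backward. Thus (4.9) holds for all $j\in\mathbb Z$.

The two-sided formal series $S=\sum S_jz^j$ can be multiplied by Laurent polynomials, and (4.9) says that $RS=0$ and $SR^\sharp=0$. Writing $\Xi=R^\sharp X+X^\sharp R$, we get
$$
\operatorname{tr}(\Xi S)=\operatorname{tr}(XSR^\sharp)+\operatorname{tr}(X^\sharp RS)=0 .
$$
The constant term is $\operatorname{tr}(\Xi S_0)$. Hence $\Xi=L(P)$, and we may replace $P$ by its Hermitian part. Then $H+L(P)=F^*F\succeq0$. ∎

### 4.2. The main theorem

Part (b) below is the known strict KYP lemma. We include it so that both cases of [3, Theorem 4.2] have their counterparts.

**Theorem 4.5.** *Let $H$ be an $n\times n$ Hermitian matrix, and let $A$ and $E$ be arbitrary $m\times n$ matrices.*

(a) *There is a Hermitian $P$ with $H+A^*PA-E^*PE\succeq0$ if and only if both of the following hold:*

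  (i) *there is $c\ge0$ such that, for all large $\rho$ and all $z\in\mathbb T$,*
$$
\lambda_{\min}\bigl(H+\rho(A-zE)^*(A-zE)\bigr)\ge-c/\rho;
$$

  (ii) $\mathcal N(Z_d^*H_dZ_d)=\mathcal N(Y_d^*H_dZ_d)$ *for $0\le d\le n-2$.*

*In this case the equality in* (ii) *holds for every $d\ge0$.*

(b) *There is a Hermitian $P$ with $H+A^*PA-E^*PE\succ0$ if and only if $H$ is positive definite on $\mathcal N(A-zE)$ for every $z\in\mathbb T$.*

*Proof.* We begin by showing that the conditions in (a) are unchanged when $H$ is replaced by $H+L(P)$. For $z\in\mathbb T$,
$$
x^*L(P)x=\operatorname{Re}\bigl[(R(z)x)^*P(A+zE)x\bigr].
$$
So (4.2), and with it (i), is preserved. The cost of a trajectory is unchanged. If $y_j$ are multipliers for $H$, then $y_j-PEx_j$ are multipliers for $H+L(P)$.

*Necessity in* (a). By this invariance we may assume $H\succeq0$. Then (i) is obvious. Every null trajectory satisfies $Hx_j=0$ for all $j$, and so has zero multipliers. Thus (N$_d$) holds for all $d$.

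*Sufficiency when there is no nonzero null trajectory.* We reduce to the case where $A$ and $E$ have full row rank.

In the Kronecker form, delete the last row of each block $\binom{I_k}{0}-z\binom{0}{I_k}$. What remains of that block is unit lower triangular, and so has a bounded inverse on $\mathbb T$. We obtain a constant matrix $S$ such that $SR(z)$ has full row rank for all but finitely many $z$, and
$$
\|R(z)x\|\le\kappa\|SR(z)x\|\qquad(x\in\mathbb C^n,\ z\in\mathbb T)
$$
for some $\kappa$. The pair $(SA,SE)$ has the same trajectories and again satisfies (4.2). A solution $P'$ for this pair gives the solution $S^*P'S$ for $(A,E)$. So we may replace $(A,E)$ by $(SA,SE)$.

Next choose $a\in(0,1)$ such that $\tilde A=A-aE$ and $\tilde E=E-aA$ have full row rank. Then
$$
\tilde A^*P\tilde A-\tilde E^*P\tilde E=(1-a^2)L(P),\qquad
\tilde A-z\tilde E=(1+az)\,R\!\left(\frac{z+a}{1+az}\right).
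$$
The substitution maps $\mathbb T$ onto itself, so (4.2) is preserved. A nonzero null trajectory for $(\tilde A,\tilde E)$ would give one for $(A,E)$, by inverting the substitution and clearing denominators. Lemmas 4.3 and 4.4 therefore apply to $(\tilde A,\tilde E)$ and give a solution.

*Sufficiency in general.* We use induction on $n$, the case $n=0$ being trivial. By the previous step we may assume that there is a nonzero null trajectory. Let $x$ be one of least horizon $d$, and take $W$ and $V$ from Lemma 4.2(b).

That lemma gives $d\le n-1$. If $d\le n-2$, then $x$ has multipliers by (ii). In either case, the lemma and the invariance allow us to assume that $HW=0$.

Let $\Pi:\mathbb C^m\to V^\perp$ be the orthogonal projection. Let $\hat H$, $\hat A$, and $\hat E$ be the restrictions of $H$, $\Pi A$, and $\Pi E$ to $W^\perp$, and put $\hat R(z)=\hat A-z\hat E$. The maps $H$, $\Pi A$, and $\Pi E$ all vanish on $W$. So a solution $\hat P$ for the smaller triple gives the solution $\Pi^*\hat P\Pi$ of (1.1). It remains to verify (i) and (ii) for the smaller triple.

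For (i), recall that $R(z)$ maps $W$ onto $V$. By compactness of $\mathbb T$, there is $\kappa$ such that for each $v\in W^\perp$ and $z\in\mathbb T$ we can find $w\in W$ with $\|w\|\le\kappa\|v\|$ and $R(z)(v+w)=\hat R(z)v$. Then
$$
v^*\hat Hv=(v+w)^*H(v+w)\ge-2\gamma(1+\kappa)\|v\|\,\|\hat R(z)v\| .
$$
This is (4.2) for the smaller triple.

For (ii), let $v(z)$ be a nonzero null trajectory of the smaller triple, of horizon $h\le n-2$. Put $h'=\max(h,d-1)$. Consider the map $w\mapsto Rw$ from $W$-valued polynomials of degree at most $h'$ to $V$-valued polynomials of degree at most $h'+1$. For $w=\sum_j c_j(z)x_j$ we have
$$
Rw=\sum_{j=0}^{d-1}(c_{j+1}-zc_j)Ex_j .
$$
The kernel is given by $c_j=z^jc_0$, and has dimension $h'-d+1$. The range thus has dimension
$$
(d+1)(h'+1)-(h'-d+1)=d(h'+2),
$$
so the map is onto.

Since $Rv$ is $V$-valued, we can choose $w$ with $R(v+w)=0$. Then $v+w$ is a nonzero null trajectory of the original triple, of horizon $h'$. Minimality gives $h'\ge d$, and therefore $h'=h$. By (ii),
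$$
Hv=H(v+w)=(E^*-zA^*)y,\qquad \deg y\le h-1 .
$$
For $z\in\mathbb T$ and $w'\in W$ we have
$$
0=w'^*Hv(z)=-z\,(R(z)w')^*y(z).
$$
So $y$ takes its values in $V^\perp$, and $\hat Hv=(\hat E^*-z\hat A^*)y$. Thus $v$ has multipliers. This verifies (ii) and completes the induction.

*Part* (b). Necessity holds because the form of $L(P)$ vanishes on each $\mathcal N(R(z))$. Conversely, by compactness there is $\varepsilon>0$ such that $H'=H-\varepsilon I$ is still positive definite on all these null spaces. In particular $H'$ has no nonzero null trajectory.

The set of pairs $(z,x)$ with $z\in\mathbb T$, $\|x\|=1$, and $x^*H'x\le0$ is compact, and $\|R(z)x\|$ is positive on it. So $H'$ satisfies (4.2). Part (a) gives $P$ with $H+L(P)\succeq\varepsilon I$. ∎

### 4.3. Special cases

Condition (i) can differ from (S) only near defective eigenvalues on the circle.

**Lemma 4.6.** *Assume* (S). *If $z_0\in\mathbb T$ is not a defective eigenvalue, then for some $\gamma$ the inequality* (4.2) *holds for all $x$ and all $z\in\mathbb T$ near $z_0$. In particular, if no defective eigenvalue lies on $\mathbb T$, then* (i) *is equivalent to* (S).

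*Proof.* By Result 1 there are coordinates $(u,v,w)=S_2(z)x$ in which, for $z$ near $z_0$, the norm $\|R(z)x\|$ is comparable to $|z-z_0|\,\|v\|+\|w\|$. The terms of $x^*Hx$ that contain $w$ are $O(\|x\|\|w\|)$. The remaining terms are
$$
f=u^*\Phi(z)u+2\operatorname{Re}\bigl(v^*B(z)u\bigr)+v^*C(z)v,
$$
with coefficients that are Lipschitz on $\mathbb T$.

By (S), $\Phi(z)\succeq0$ near $z_0$, and the whole form $f$ is nonnegative at $z=z_0$. Result 3 gives $K$ with $B(z_0)=K\Phi(z_0)$ and $C(z_0)\succeq K\Phi(z_0)K^*$. Hence, for some $\kappa$,
$$
f\ \ge\ f-(u+K^*v)^*\Phi(z)(u+K^*v)\ \ge\ -\kappa|z-z_0|\,\|v\|\,\|x\| .
$$
This proves the local statement. The last statement follows by compactness. ∎

*The Anstreicher–Wright theorem.* Let $E=0$. The pencil has no eigenvalues on $\mathbb T$, so (i) says that $Z^*HZ\succeq0$. A null trajectory is a sequence of vectors in $\mathcal N(A)$ on which the form of $H$ vanishes. Condition (N$_0$) says that $H$ annihilates all such vectors, and it implies every (N$_d$), with zero multipliers. This is Theorem 1.1.

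*The nonstrict projection lemma.* Let $A=\binom{U_1}{U_2}$ and $E=\binom{U_1}{-U_2}$. The matrices $L(P)$ are exactly those of the form $U_1^*XU_2+U_2^*X^*U_1$. On $\mathbb T$,
$$
R(z)^*R(z)=|1-z|^2U_1^*U_1+|1+z|^2U_2^*U_2 .
$$
The generically nonzero singular values of $R(z)$ thus vanish to order at most one, and no eigenvalue on $\mathbb T$ is defective. So (i) says that $H$ is positive semidefinite on $\mathcal N(U_1)$ and on $\mathcal N(U_2)$. Trajectories are sequences in $\mathcal N(U_1)\cap\mathcal N(U_2)$. The remaining condition is therefore that $Hx=0$ for every $x$ in this intersection with $x^*Hx=0$. This is the criterion of [11].

*The controllable KYP lemma.* For a controllable pencil, Lemmas 4.6 and 4.2(a) show that (S) implies both (i) and (ii).

Theorem 4.5 also covers continuous-time systems. When the weight on the input is positive definite, it reduces to a single inequality.

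**Corollary 4.7.** *Let $A_0$ be square and let $B_0$ have the same number of rows; controllability is not assumed. Partition $x=(\xi,u)$ accordingly, and suppose that the diagonal block of $H$ belonging to $u$ is positive definite or empty. There is a Hermitian $P$ with*
$$
H+\begin{pmatrix}A_0^*P+PA_0&PB_0\\B_0^*P&0\end{pmatrix}\succeq0
$$
*if and only if there is $\gamma\ge0$ such that*
$$
x^*Hx+\gamma\|x\|\,\|(A_0-i\omega I)\xi+B_0u\|\ge0\quad\text{for all complex }x\text{ and real }\omega. \tag{4.10}
$$

*Proof.* Take $A=(I+A_0,\ B_0)/\sqrt2$ and $E=(I-A_0,\ -B_0)/\sqrt2$. The added matrix is then $L(P)$. For $z=(1+i\omega)/(1-i\omega)$,
$$
R(z)x=\frac{\sqrt2}{1-i\omega}\bigl((A_0-i\omega I)\xi+B_0u\bigr),
$$
while $R(-1)x=\sqrt2\,\xi$. So (4.2) implies (4.10).

Conversely, (4.10) and the assumption on $H$ imply (S). Since $-1$ is not an eigenvalue, Lemma 4.6 gives (4.2) near $z=-1$. On the rest of the circle $\omega$ is bounded, and (4.2) follows from (4.10).

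Finally, a nonzero null trajectory could be divided by a power of $1+z$ so that $x(-1)\ne0$. This is impossible, because $H$ is positive definite on $\mathcal N(R(-1))$. Hence (ii) holds, and Theorem 4.5 applies. ∎

### 4.4. Examples

The first example shows that (i) does not imply (ii), and that the horizon $n-2$ is needed. Let $n=d+2$, write $x=(u_0,\dots,u_d,v)$, and define
$$
Ax=(u_1,\dots,u_d,v),\qquad Ex=(u_0,\dots,u_{d-1},0),\qquad x^*Hx=2\operatorname{Re}(\bar u_0v).
$$
For every $z\in\mathbb C$, the null space of $R(z)$ is spanned by $x(z)=(1,z,\dots,z^d,0)$. So (S) holds, and (i) follows from Lemma 4.6. There is no nonzero trajectory of horizon less than $d$, so (N$_h$) holds for $h<d$.

However, $x(z)$ is a null trajectory, and $Hx_0$ is the last coordinate vector, which is not in the range of $E^*$. Thus (4.5) fails at $j=0$. Condition (N$_{n-2}$) is violated, and (1.1) has no solution.

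The second example extends (4.1). It shows that the exponent in (i) is the best possible. Let $n=2l+1$ with $l\ge1$, let $J$ be the upper shift matrix, and take
$$
A=I+J,\qquad E=I,\qquad x^*Hx=-|\xi_{l+1}|^2,\qquad x=(\xi_1,\dots,\xi_n).
$$
The pencil is singular only at $z=1$. Condition (S) holds, and so does (ii), since there are no nonzero trajectories. We claim that there are $c_1,c_2>0$ such that
$$
-c_1\rho^{-l/(l+1)}\le\mu(\rho)\le-c_2\rho^{-l/(l+1)}\quad\text{for large }\rho. \tag{4.11}
$$

Put $w=z-1$, so that $R(z)=J-wI$. At $x=(1,w,\dots,w^{n-1})$, the augmented form equals $-|w|^{2l}+\rho|w|^{2n}$. Choosing $z\in\mathbb T$ with $|w|^{2l+2}=1/(2\rho)$ gives the upper bound.

For the lower bound, let $\|x\|=1$ and $r=\|R(z)x\|$. The rows of $R(z)$ give $\xi_{l+1}=w^l\xi_1+O(r)$ and $w^n\xi_1=O(r)$, uniformly on $\mathbb T$. Since $|\xi_1|\le1$, we have $|w^l\xi_1|\le|w^n\xi_1|^{l/n}$. Therefore $|\xi_{l+1}|^2\le\kappa r^{2l/n}$ for some $\kappa$. Minimizing $\rho r^2-\kappa r^{2l/n}$ over $r\ge0$ gives the lower bound.

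By (4.11), condition (i) fails and (1.1) has no solution. Since $l/(l+1)\to1$, no bound $-c\rho^{-\alpha}$ with a fixed $\alpha<1$ can replace (i) in all dimensions.

### 4.5. A limiting property

In both examples, (1.1) can be satisfied up to an arbitrarily small error. This is exactly what (S) guarantees. The next lemma is the counterpart for pencils of [3, Lemma 4.5].

**Lemma 4.8.** *The following statements are equivalent:*

(a) *condition* (S) *holds;*

(b) *for every $\varepsilon>0$ there is a Hermitian $P$ with $H+L(P)\succeq-\varepsilon I$;*

(c) $\lim_{\rho\to\infty}\mu(\rho)\ge0$.

*Proof.* The limit exists, possibly as $+\infty$, because $\mu$ is nondecreasing. If (a) holds, Theorem 4.5(b) applied to $H+\varepsilon I$ gives (b). If (b) holds, Theorem 4.5(a) gives $\mu(\rho)\ge-\varepsilon-c_\varepsilon/\rho$ for large $\rho$, and (c) follows. Finally, $\mu(\rho)\le x^*Hx$ for every unit vector $x\in\mathcal N(R(z))$ with $z\in\mathbb T$. So (c) implies (a). ∎

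## 5. Relationship to optimality conditions

Consider the quadratic program
$$
\text{minimize}\quad\sum_{j=0}^dx_j^*Hx_j\quad\text{subject to (4.3) and (4.4)}. \tag{5.1}
$$
Its reduced Hessian is $Z_d^*H_dZ_d$. Under (S), its minimizers are the null trajectories. Condition (4.5) says that each minimizer remains stationary when the two end constraints are removed.

Replacing $H$ by $H+L(P)$ does not change the objective on the feasible set. A solution of (1.1) thus makes every stage convex, for all horizons at once. Its existence can be expressed through the ordinary augmented Hessians of (5.1). Let $A_d$ be the matrix of the constraints (4.3) and (4.4).

**Corollary 5.1.** *Inequality* (1.1) *has a Hermitian solution if and only if both of the following hold.*

(a) *There is $c\ge0$ such that $\lambda_{\min}(H_d+\rho A_d^*A_d)\ge-c/\rho$ for all $d\ge0$ and all $\rho>0$.*

(b) *For each $d$ with $0\le d\le n-2$, there is a finite $\rho$ such that*
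$$
\sum_{j=0}^dx_j^*Hx_j+\rho\bigl(\|Ax_0\|^2+\|Ex_d\|^2\bigr)\ge0
$$
*for all sequences satisfying* (4.3).

*Proof.* By Parseval's identity, the quadratic form of $H_d+\rho A_d^*A_d$ is the mean over $\mathbb T$ of
$$
x(z)^*\bigl(H+\rho R(z)^*R(z)\bigr)x(z).
$$
Its smallest eigenvalue is therefore at least $\mu(\rho)$. If $z_0\in\mathbb T$ and a unit vector $v$ attain $\mu(\rho)$, the sequences $x_j=z_0^{-j}v/\sqrt{d+1}$ give values that tend to $\mu(\rho)$ as $d\to\infty$. By Lemma 4.1, statement (a) is thus equivalent to (i).

Given (i), we have $Z_d^*H_dZ_d\succeq0$. Apply the case $E=0$ of Theorem 4.5 to the Hessian $Y_d^*H_dY_d$ and the end constraints, written in the basis $Y_d$. It shows that the finite $\rho$ in (b) exists exactly when (N$_d$) holds. ∎
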